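\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\dH}{d_{\mathsf{H}}}
\newcommand{\tr}{\operatorname{tr}}

\title{One Ellipsoid Captures the Total Variation Distance Between Mixtures of $k$ Gaussians, up to a Factor Depending Only on $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds on the total variation distance between Gaussian mixtures are often proved by projecting onto a line. When the components have different covariances, every such projection can lose a power of the dimension. We show that a single quadratic statistic avoids this loss. For any two mixtures of $k$ Gaussians, with arbitrary weights, means and covariances, there is an ellipsoid whose two probabilities differ by at least $1/C_k$ times the total variation distance. The same guarantee holds for one value of the characteristic function of a convex quadratic. The constant $C_k$ depends only on $k$; we do not compute it. For each fixed $k$, the proof also gives a deterministic algorithm that approximates the distance between mixtures with positive definite covariances to relative error $\varepsilon$, using polynomially many real operations in the dimension and $1/\varepsilon$.
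\end{abstract}

\section{Introduction}

We write $\cN(\mu,\Sigma)$ for the Gaussian on $\R^d$ with mean $\mu$ and covariance $\Sigma$. Let $\cF_{k,d}$ consist of all mixtures $\sum_{i=1}^k w_i\,\cN(\mu_i,\Sigma_i)$ with $w_i\ge0$, $\sum_i w_i=1$ and positive definite $\Sigma_i$. The total variation (TV) distance
\[
\|f-f'\|_{\TV}=\sup_{A}|f(A)-f'(A)|
\]
is a supremum over all Borel sets. For two mixtures, the optimal set is bounded by the zeros of a signed sum of $2k$ Gaussian densities. This sum can be far smaller than each of its terms, which makes the distance hard to bound from below.

Davies, Mazumdar, Pal and Rashtchian~\cite{DMPR} obtained lower bounds for two equally weighted components with a shared covariance. They project the mixtures onto a well-chosen line and then evaluate the characteristic function at one frequency. They asked for an extension to $k$ components with general weights and covariances.

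With general covariances, linear projections cannot give dimension-free bounds: Section~\ref{sec:tight} exhibits mixtures for which the best line loses a factor of order $d^{k-1/2}$. We prove that the method is restored once the linear function is replaced by a squared Mahalanobis distance. It is then tight on every instance, up to a factor depending only on $k$. This holds even when the mixtures share many moments, have tiny weights, or have components at very different scales.

\subsection{Results}

Let $\cQ$ be the set of real quadratic polynomials on $\R^d$ with positive definite Hessian. Let $\cE$ be the family of their sublevel sets $\{Q\le t\}$, that is, the solid ellipsoids together with points and the empty set. For a finite signed measure $F$, put
\[
\|F\|_{\cE}=\sup_{E\in\cE}|F(E)|,\qquad C_F(Q)=\int e^{iQ(x)}\,dF(x).
\]
For a distribution $f$, the number $C_f(Q)$ is the characteristic function of the real random variable $Q(X)$ at frequency one.

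\begin{thm}\label{thm:main}
For every $k$ there is a constant $C_k$ such that, for all $d$ and all $f,f'\in\cF_{k,d}$,
\begin{align*}
\|f-f'\|_{\cE}&\le\|f-f'\|_{\TV}\le C_k\,\|f-f'\|_{\cE},\\
\frac12\sup_{Q\in\cQ}|C_f(Q)-C_{f'}(Q)|&\le\|f-f'\|_{\TV}\le C_k\sup_{Q\in\cQ}|C_f(Q)-C_{f'}(Q)|.
\end{align*}
These bounds remain valid if singular covariance matrices are allowed.
\end{thm}

The inequalities on the left hold for all distributions. Those on the right are linear, with no logarithmic factor and no dependence on $d$ or on the parameters. In particular, on $\cF_{k,d}$ the TV distance is comparable to the discrepancy over convex sets. Two steps of our proof use compactness, so it gives no explicit value for $C_k$.

By using many frequencies instead of one, we can bring the factor arbitrarily close to one. We work in a real-number model with unit-cost arithmetic, comparisons and elementary functions ($\exp$, $\log$, square root, sine and cosine), and with exact diagonalization of symmetric matrices. We make no claim about bit complexity.

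\begin{thm}\label{thm:alg}
For every fixed $k$ there is a deterministic algorithm in this model with the following guarantee. Given the parameters of $f,f'\in\cF_{k,d}$ and $\varepsilon\in(0,1/2)$, it returns a number within a factor $1\pm\varepsilon$ of $\|f-f'\|_{\TV}$, using $O_k\big((d/\varepsilon)^{\mathrm{poly}(k)}\big)$ operations.
\end{thm}

The operation count does not depend on how small the distance is. Theorem~\ref{thm:main} also applies directly to density estimation and hypothesis testing, two of the motivations in~\cite{DMPR}.

\begin{cor}\label{cor:stat}
\begin{enumerate}
\item[(a)] Draw $n$ independent points from any distribution $P$ on $\R^d$, and let an adversary replace at most $\varepsilon n$ of them. The minimum distance estimator $\hat f\in\cF_{k,d}$ for the norm $\|\cdot\|_{\cE}$ satisfies
\[
\E\|\hat f-P\|_{\TV}=O_k\Big(\inf_{f\in\cF_{k,d}}\|f-P\|_{\TV}+\varepsilon+\frac d{\sqrt n}\Big).
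\]
\item[(b)] Let $f\ne f'$ in $\cF_{k,d}$ have all weights at least $w$. Suppose that some test distinguishes them from $n^*$ samples, with both error probabilities at most $1/3$. Then counting the samples that fall in one ellipsoid does so from $O_k(n^*/w)$ samples.
\end{enumerate}
\end{cor}

\subsection{Related Work}

The TV distance between two single Gaussians is known up to absolute constants~\cite{DMR,AAL}. On the line, a signed sum of $m$ Gaussians changes sign $O(m)$ times~\cite{KMV}. This gives the ellipsoid bound of Theorem~\ref{thm:main} for $d=1$. For identity covariances and bounded means, Doss, Wu, Yang and Zhou~\cite{DWYZ} compare the Hellinger distance with moment tensors, without any dependence on $d$. Fraiman, Moreno and Ransford~\cite{FMR} prove qualitative Cram\'er--Wold theorems for mixtures.

The closest earlier result is the strong observability theorem of Liu and Moitra~\cite{LM}. It compares TV distance with the Hermite moments of degree $O_k(1)$, up to logarithmic factors. It requires the components to be moderately conditioned and not too far apart, and its test functions span a space of dimension $d^{O_k(1)}$. Theorem~\ref{thm:main} needs no such hypotheses, loses no logarithms, and uses sets of degree two for every $k$. The robust learning algorithm of~\cite{BDJKKV} handles arbitrary mixtures, but its error is a small power of the contamination level.

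Bhattacharyya, Feng and Srivastava~\cite{BFS} approximate the TV distance between two single Gaussians deterministically and to small relative error. Feng, Fu, Yang and Zhang~\cite{FFYZ} study this problem for mixtures of product distributions. Gaussians with three or more different covariances need not be products in any common coordinate system, and Theorem~\ref{thm:alg} covers this case.

Ashtiani et al.~\cite{ABHLMP} learn $\cF_{k,d}$ to error $\varepsilon$ from $\widetilde O(kd^2/\varepsilon^2)$ samples. Their dependence on $k$ is much better than ours. For fixed $k$, Corollary~\ref{cor:stat}(a) has no logarithms and matches the lower bound for one Gaussian~\cite{DMR2}.

We borrow three ideas. Eliminating components one at a time with differential operators comes from Liu and Moitra~\cite{LM}. Restricting a function to a random ellipse $x\cos\theta+y\sin\theta$ is a classical device, applied to polynomial threshold functions by Kane~\cite{Kane1}. Splitting quadratic forms into a low-dimensional part and a remainder is the basis of the regularity lemmas in~\cite{Kane2,DDS}. Those lemmas approximate a fixed list of polynomials additively, whereas we need a splitting that survives arbitrary cancellation.

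\subsection{Tightness of the ellipsoid bound}\label{sec:tight}

Ellipsoids cannot be replaced by halfspaces. For $j=0,\dots,2k-1$, give the Gaussian $\cN(0,(1+j/\sqrt d)I)$ the weight $2^{2-2k}\binom{2k-1}{j}$. Let $f$ collect the even values of $j$ and $f'$ the odd ones. After projection onto any line, $f-f'$ becomes a finite difference of order $2k-1$ in the variance, with step $d^{-1/2}$. The projected TV distance is therefore $O_k(d^{-(k-1/2)})$. On the other hand, $(|x|^2-d)/\sqrt d$ converges in law to $\cN(j,2)$ under the $j$th component. The two limiting mixtures are different, so $\|f-f'\|_{\TV}=\Omega_k(1)$ for large $d$.

Some dependence on $k$ is also necessary. On the line, center $k$ equally weighted narrow Gaussians at $0,2,\dots,2k-2$, and another $k$ at $1,3,\dots,2k-1$. As the variance tends to zero, the TV distance tends to $1$ and the interval discrepancy tends to $1/k$. Hence $C_k\ge k$.

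\subsection{Preliminaries}

Set $m=2k$. After merging repeated components, $f-f'$ has the form
\[
F=\sum_j a_jN_j,
\]
where the $N_j$ are at most $m$ distinct Gaussian densities and $a_j\in\R$. We identify densities with measures, so that $\|f-f'\|_{\TV}=\frac12\|F\|_1$. Distinct Gaussian densities are linearly independent. Unless stated otherwise, $C$ denotes a constant that depends only on $m$ and may change from line to line.

We write $\gamma=\cN(0,I)$. \emph{Whitening} $\cN(\mu,\Sigma)$ means applying the map $x\mapsto\Sigma^{-1/2}(x-\mu)$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the Frobenius norm $\|\cdot\|_{\mathrm{Fr}}$, also inside $L^2$ norms. A \emph{quadratic} is a real polynomial of degree at most two. For $q(x)=\frac12x^TAx+b^Tx+\text{const}$ with $A$ symmetric, let
\[
[q]=\big(\|A\|_{\mathrm{Fr}}^2+|b|^2\big)^{1/2}.
\]
Finally, $\operatorname{clip}_B(t)$ is the point of $[-B,B]$ nearest to $t$. We use three known results.

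\begin{lemma}[\cite{CW}; {\cite[Chapter 6]{Janson}}]\label{lem:poly}
Let $P\neq0$ be a real polynomial of degree at most $n$ in a nondegenerate Gaussian vector. Then $\Pr[|P|\le t\|P\|_2]=O(nt^{1/n})$ for all $t>0$. If $n=2$, then $\E\exp(c_0|P|/\|P\|_2)\le2$ for an absolute constant $c_0>0$.
\end{lemma}

Let $\dH(f,f')=\|\sqrt f-\sqrt{f'}\|_{L^2(dx)}$ be the Hellinger metric.

\begin{lemma}[\cite{DMR}; {\cite[Theorem 1.8]{AAL}}]\label{lem:single}
For every Gaussian density $N$, the quantities $\dH(N,\gamma)$ and $\min(1,[\log(N/\gamma)])$ agree up to absolute constant factors.
\end{lemma}

For $N=\cN(\mu,\Sigma)$, the cited results bound the TV distance, and hence $\dH$, from below by a constant times $\min(1,|\mu|+\|\Sigma-I\|_{\mathrm{Fr}})$. The matching upper bound follows from $\dH^2\le\mathsf{KL}$. The stated form follows because $A=I-\Sigma^{-1}$ and $b=\Sigma^{-1}\mu$.

For a matrix $A$, let $\operatorname{tail}(A)=\min\{\|A-R\|_{\mathrm{Fr}}:\operatorname{rank}R\le m\}$.

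\begin{lemma}[\cite{DRVW}]\label{lem:columns}
Every matrix $A$ has at most $m$ columns such that the orthogonal projection $P$ onto their span satisfies $\|A-PA\|_{\mathrm{Fr}}\le\sqrt{m+1}\,\operatorname{tail}(A)$.
\end{lemma}

\paragraph{Organization.} Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:one} controls cancellation between components through one-dimensional restrictions; one of its proofs is in Appendix~\ref{app}. Section~\ref{sec:high} constructs the quadratic statistics and proves the main results.

\section{Technical Overview}\label{sec:overview}

The log-likelihood ratios $q_j=\log(N_j/N_1)$ are quadratics, and they determine the sign of $F$. One might hope to apply Fourier analysis to their joint law on $\R^m$. This fails because the law can lie extremely close to a lower-dimensional variety. For example, if $x_1$ and $x_1^2+\delta x_2$ lie in the span of the $q_j$, then a few Gaussians suffice to make $F/N_1$ nearly proportional to
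\[
\delta^{-1}\big((x_1^2+\delta x_2)-x_1^2\big)=x_2 .
\]
Bounded frequencies in the two given statistics do not detect this function. Adding $x_2$ to the list solves the example, but in general each addition can expose a new near-relation at a smaller scale.

Our proof has three steps. First, we group the components into tight clusters, so that the part of $F$ in each cluster has Sobolev norm $O_m(\|F\|_1)$ (Lemma~\ref{lem:clusters}). All severe cancellation therefore takes place inside clusters.

The second step is the main one. For $G=\sum_ja_je^{q_j}$, the Hessian $\nabla^2G(x)$ differs by a matrix of rank at most $m$ from a matrix $A(x)$ in the fixed space $W=\operatorname{span}\{\nabla^2q_j\}$. The matrix $A(x)$ may be enormous, but its distance from rank $m$ is at most $\|\nabla^2G(x)\|_{\mathrm{Fr}}$. We find one subspace $U$ of bounded dimension that absorbs the large part of every matrix in $W$ at once (Lemma~\ref{lem:subspace}). It follows that $G$ is close to a Lipschitz function of the coordinates in $U$ and at most $m$ normalized quadratic forms (Lemma~\ref{lem:local}).

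Third, we write each of these boundedly many statistics as a difference of convex quadratics. Fourier analysis now takes place in a space whose dimension depends only on $m$. Analytic continuation lets us choose a frequency with positive entries, and such a frequency corresponds to an element of $\cQ$.

\section{Controlling Cancellation via 1-Dimensional Restrictions}\label{sec:one}

On an ellipse, a quadratic becomes a trigonometric polynomial of degree at most two. We therefore begin with functions
\[
g(\theta)=\sum_ja_je^{u_j(\theta)},\qquad g_S(\theta)=\sum_{j\in S}a_je^{u_j(\theta)},
\]
with at most $m$ terms, where the $u_j$ are real trigonometric polynomials of degree at most two. Put $\|u\|=\max_\theta|u'(\theta)|$.

\begin{lemma}\label{lem:circle}
There are an integer $n\ge3$ and a constant $C_0$, both depending only on $m$, such that $J(g)=\big(\sum_{i<n}g^{(i)}(0)^2\big)^{1/2}$ has the following properties.
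\begin{enumerate}
\item[(a)] If $\|u_j\|\le R$ for all $j\in S$, then $|g_S^{(i)}(\theta)|\le e^{C_0(1+R)}J(g_S)$ for all $\theta$ and all $i<n$.
\item[(b)] For every $\beta>0$ there are $\delta,K>0$, depending only on $m$ and $\beta$, with this property: if $\|u_j\|\le\delta$ for $j\in S$ and $\|u_j\|\ge\beta$ for $j\notin S$, then $J(g_S)\le K\int_0^{2\pi}|g|$.
\end{enumerate}
\end{lemma}

Part (b) places no upper bound on the exponents outside $S$. The proof is in Appendix~\ref{app}. We now transfer the lemma to $\R^d$.

\begin{lemma}\label{lem:sobolev}
For every $\beta>0$ there are $\delta,K>0$, depending only on $m$ and $\beta$, such that the following holds. Let $q_j$ be at most $m$ quadratics with $[q_j]\le\delta$ for $j\in S$ and $[q_j]\ge\beta$ for $j\notin S$. Then $G=\sum_ja_je^{q_j}$ and $G_S=\sum_{j\in S}a_je^{q_j}$ satisfy
\[
\|G_S\|_{L^2(\gamma)}+\|\nabla G_S\|_{L^2(\gamma)}+\|\nabla^2G_S\|_{L^2(\gamma)}\le K\|G\|_{L^1(\gamma)}.
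\]
\end{lemma}

\begin{proof}
In this proof, constants may also depend on $\beta$. We may assume $\|G\|_{L^1(\gamma)}=1$. Let $x,y\sim\gamma$ be independent, and put $x_\theta=x\cos\theta+y\sin\theta$. Define $u_j(\theta)=q_j(x_\theta)$, so that $g(\theta)=G(x_\theta)$. If $A_j,b_j$ are the coefficients of $q_j$, then
\[
u_j'(\theta)=-b_j^Tx\,\sin\theta+b_j^Ty\,\cos\theta-\tfrac12(x^TA_jx-y^TA_jy)\sin2\theta+x^TA_jy\,\cos2\theta .
\]
Each of the four coefficients is a quadratic in $(x,y)$ with $L^2$ norm at most $[q_j]$. Moreover, $u_j'(0)=(b_j+A_jx)^Ty$ has $L^2$ norm exactly $[q_j]$.

By Lemma~\ref{lem:poly}, there is $\beta'>0$ such that, with probability at least $0.9$, we have $\|u_j\|\ge\beta'$ for all $j\notin S$. Let $\delta'$ be the threshold that Lemma~\ref{lem:circle}(b) assigns to $\beta'$. Put $R=\max_{j\in S}\|u_j\|$. By Lemma~\ref{lem:poly} and H\"older's inequality, we can choose $\delta$ so small that $\Pr[R\le\delta']\ge0.9$ and $\E e^{4C_0R}\le2$.

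Write $J(x,y)=J(g_S)$. Three more events have probability at least $0.9$ each:
\[
\int_0^{2\pi}|g|\le20\pi,\qquad \E_y\,e^{4C_0R}\le20,\qquad \big(\E_{y'}J(x,y')^4\big)^{1/4}\le C\,J(x,y).
\]
The first two follow from Markov's inequality, using $x_\theta\sim\gamma$. The third follows from Lemma~\ref{lem:poly}, because for fixed $x$ the function $J(x,\cdot)^2$ is a polynomial of degree at most $2n$.

All five events hold with probability at least $1/2$, and then Lemma~\ref{lem:circle}(b) gives $J(x,y)\le C$. Hence the set
\[
X=\{x:\ \E_y\,e^{4C_0R}\le20\ \text{ and }\ \E_yJ(x,y)^4\le C\}
\]
has $\gamma(X)\ge1/2$. For $x\in X$, Lemma~\ref{lem:circle}(a) and Cauchy--Schwarz give $\E_y\,g_S^{(i)}(\pi/2)^2\le C$ for $i=0,1,2$. These three derivatives are
\[
G_S(y),\qquad -x^T\nabla G_S(y),\qquad x^T\nabla^2G_S(y)\,x-y^T\nabla G_S(y).
\]
For fixed $y$, each is a quadratic $P$ in $x$, and Lemma~\ref{lem:poly} gives $\E P^2\le C\,\E[P^2\mathbf 1_X]$. So all three have second moment at most $C$ over $(x,y)$. Given $y$, the variances of the last two are $|\nabla G_S(y)|^2$ and $2\|\nabla^2G_S(y)\|_{\mathrm{Fr}}^2$. This proves the lemma.
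\end{proof}

\begin{lemma}\label{lem:clusters}
The components can be partitioned into clusters $S$, each with a center $s\in S$, so that the following holds for every $F=\sum_ja_jN_j$. Put $F_s=\sum_{j\in S}a_jN_j$ and $G_s=F_s/N_s$. Then, after whitening $N_s$,
\begin{equation}\label{eq:sob}
\|G_s\|_{L^2(\gamma)}+\|\nabla G_s\|_{L^2(\gamma)}+\|\nabla^2G_s\|_{L^2(\gamma)}\le C\|F\|_1 .
\end{equation}
In particular, every Borel set $A$ satisfies
\begin{equation}\label{eq:ui}
\int_A|F_s|\le C\|F\|_1\,N_s(A)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
We define thresholds $1=\beta_0>\beta_1>\cdots$ that depend only on $m$. Given $\beta_l$, use Lemma~\ref{lem:single} to choose $\beta_{l+1}\in(0,\beta_l/2]$ so small that Lemma~\ref{lem:sobolev} applies to $q_j=\log(N_j/\gamma)$ whenever $\dH(N_j,\gamma)<\beta_{l+1}$ for $j\in S$ and $\dH(N_j,\gamma)\ge\beta_l$ for $j\notin S$.

There are fewer than $m^2$ pairs of components. So for some $l<m^2$, no pairwise Hellinger distance lies in $[\beta_{l+1},\beta_l)$. By the triangle inequality, being at distance less than $\beta_{l+1}$ is then an equivalence relation. Take its classes as the clusters, with arbitrary centers. After whitening $N_s$, apply Lemma~\ref{lem:sobolev} to $G=F/N_s$, whose $L^1(\gamma)$ norm is $\|F\|_1$. This gives~\eqref{eq:sob}, and Cauchy--Schwarz gives~\eqref{eq:ui}.
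\end{proof}

\section{Lower Bound on Ellipsoid Discrepancy of \textit{d}-Dimensional Mixtures}\label{sec:high}

We first show that one small subspace gives a nearly optimal low-rank approximation to every matrix in a given linear space.

\begin{lemma}\label{lem:subspace}
Let $W$ be a linear space of symmetric $d\times d$ matrices with $\dim W\le m$. There is a set $I\subseteq\{1,\dots,d\}$ with $|I|\le m^2$ that has the following property. If $P$ is the orthogonal projection onto any subspace containing $\{Ae_i:A\in W,\ i\in I\}$, then
\[
\|A-PAP\|_{\mathrm{Fr}}\le2m\sqrt{m+1}\,\operatorname{tail}(A)\qquad\text{for all }A\in W .
\]
\end{lemma}

\begin{proof}
Let $r=\dim W\ge1$. For an integer $L\geq 1$, the set
\[
K_L=\{A\in W:\operatorname{tail}(A)\le1,\ \|A\|_{\mathrm{Fr}}\le L\}
\]
is compact and spans $W$. Choose $B_1,\dots,B_r\in K_L$ spanning a parallelepiped of maximal volume, as in the construction of an Auerbach basis. By Cramer's rule, each $A\in K_L$ is a combination of the $B_l$ with coefficients in $[-1,1]$.

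Let $I_L$ collect the column indices that Lemma~\ref{lem:columns} provides for $B_1,\dots,B_r$. Any projection $P$ as in the statement, with $I=I_L$, satisfies $\|B_l-PB_l\|_{\mathrm{Fr}}\le\sqrt{m+1}$. Hence $\|A-PA\|_{\mathrm{Fr}}\le m\sqrt{m+1}$ on $K_L$.

Some set $I$ equals $I_L$ for infinitely many $L$. For this set, the last bound holds whenever $\operatorname{tail}(A)\le1$. By homogeneity, $\|A-PA\|_{\mathrm{Fr}}\le m\sqrt{m+1}\operatorname{tail}(A)$ on $W$. To finish, note that $A-PAP=(A-PA)+P(A-PA)^T$.
\end{proof}

\paragraph{The statistics of a cluster.} Fix a cluster $S$ with center $s$, and whiten $N_s$. For $j\in S$, let $q_j=\log(N_j/N_s)$ have coefficients $A_j,b_j$. Apply Lemma~\ref{lem:subspace} to $W=\operatorname{span}\{A_j:j\in S\}$ to obtain a set $I_s$. Let $P$ be the orthogonal projection onto
\[
U=\operatorname{span}\{b_j,\ A_je_i:\ j\in S,\ i\in I_s\}.
\]
Choose a Frobenius-orthonormal basis $M_1,\dots,M_r$ of $\{A-PAP:A\in W\}$, and define
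\[
\tau_l(x)=\tfrac12\big(x^TM_lx-\tr M_l\big),\qquad T_s(x)=(Px,\tau(x))\in U\times\R^r .
\]
In an orthonormal basis of $U$, the map $T_s$ has at most $m^3+2m$ coordinates. Each is a nonzero quadratic with $L^2(N_s)$ norm at most one.

\begin{lemma}\label{lem:local}
Let $G=\sum_{j\in S}a_je^{q_j}$ satisfy $\|G\|_{L^2(\gamma)}\le1$, and let $\eta\in(0,1/2)$. There is a $C\eta^{-3}$-Lipschitz function $H$ with $|H|\le1/\eta$ such that $\|G-H(T_s)\|_{L^1(\gamma)}\le C\eta$.
\end{lemma}

\begin{proof}
Give $V=\operatorname{span}\{e^{q_j}:j\in S\}$ the norm of $L^2(\gamma)$. Applying~\eqref{eq:sob} to combinations supported on this one cluster gives
\begin{equation}\label{eq:bern}
\|\nabla G\|_2+\|\nabla^2G\|_2\le C\|G\|_2\qquad\text{for all }G\in V.
\end{equation}
Put $\lambda_{jl}=\langle A_j-PA_jP,M_l\rangle$. Since $b_j\in U$, we can write $q_j(x)=\rho_j(Px)+\sum_l\lambda_{jl}\tau_l(x)$, where $\rho_j$ is a quadratic on $U$. Thus $G=G^\sharp(T_s)$, where
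\[
G^\sharp(u,t)=\sum_{j\in S}a_j\exp\Big(\rho_j(u)+\sum_l\lambda_{jl}t_l\Big).
\]
Define commuting operators $D_l$ on $V$ by $D_le^{q_j}=\lambda_{jl}e^{q_j}$. They generate translation in $t$: we have $G^\sharp(u,t+\zeta)=(e^{\zeta\cdot D}G)^\sharp(u,t)$.

\emph{The operators $D_l$ are bounded.} Let $A(x)=\sum_ja_je^{q_j(x)}A_j\in W$. Then
\[
\nabla^2G(x)-A(x)=\sum_{j\in S}a_je^{q_j(x)}\,\nabla q_j(x)\nabla q_j(x)^T
\]
has rank at most $m$, so $\operatorname{tail}(A(x))\le\|\nabla^2G(x)\|_{\mathrm{Fr}}$. Lemma~\ref{lem:subspace} now gives
\[
|D_lG(x)|=|\langle A(x)-PA(x)P,M_l\rangle|\le C\|\nabla^2G(x)\|_{\mathrm{Fr}}.
\]
This holds for every element of $V$. By~\eqref{eq:bern}, the operator norm of $D_l$ on $V$ is at most $C$.

\emph{Small shifts of $T_s$ have a small effect.} Fix $w=(v,z)\in U\times\R^r$ with $|w|\le1$. For each $x$,
\[
G^\sharp(T_s(x)+w)=(e^{\zeta\cdot D}G)(x+v),\qquad\text{where }\zeta=\zeta(x)=z+\tau(x)-\tau(x+v).
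\]
The coordinates of $\zeta$ are $z_l-v^TM_lx-\frac12v^TM_lv$, so $\|\zeta\|_{L^4(\gamma)}\le C|w|$. Let $\kappa(x)^2$ be the sum of the squares of an orthonormal basis of $V$ at $x$. Then $\|\kappa\|_2\le\sqrt m$, and $|\widetilde G(x)|\le\kappa(x)\|\widetilde G\|_2$ for all $\widetilde G\in V$. Consequently, whenever $|\zeta(x)|\le1$,
\begin{equation}\label{eq:shift}
|G^\sharp(T_s(x)+w)-G(x)|\le C|\zeta(x)|\,\kappa(x+v)+|v|\int_0^1|\nabla G(x+tv)|\,dt .
\end{equation}
A shift by $v$ multiplies $\gamma$ by the density $e^{v^Tx-|v|^2/2}$. H\"older's inequality therefore gives $\|\varphi(\cdot+v)\|_{4/3}\le C\|\varphi\|_2$ for all $\varphi$ and all $|v|\le1$. Together with~\eqref{eq:bern}, this shows that the right side of~\eqref{eq:shift} has expectation at most $C|w|$. Also $\gamma(|\zeta|>1)\le C|w|$. Taking $B=1/\eta$, we obtain
\[
\E\,\big|\operatorname{clip}_B(G^\sharp(T_s+w))-\operatorname{clip}_B(G)\big|\le CB|w| .
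\]

\emph{Smoothing.} Let $H(t)$ be the average of $\operatorname{clip}_B(G^\sharp(t+w))$ over the ball $|w|\le\eta^2$. The dimension of this ball is bounded in terms of $m$, so $H$ is $CB\eta^{-2}$-Lipschitz. The last display gives $\E|H(T_s)-\operatorname{clip}_B(G)|\le C\eta$. Finally, $\E|G-\operatorname{clip}_B(G)|\le\E G^2/B\le\eta$.
\end{proof}

\paragraph{Combining the clusters.} For each component $c$, let
\[
\Omega_c=\{x:N_c(x)>N_j(x)\text{ for all }j\ne c\},\qquad \ell_j=\log(N_j/N_c).
\]
The sets $\Omega_c$ partition $\R^d$ up to a null set. List the coordinates of all the maps $T_s$, viewed as functions of the original variable, together with the $\ell_j$ for $j\ne c$. Divide each by its $L^2(N_c)$ norm. This defines a map $\Phi_c:\R^d\to\R^p$ with $p=O(m^4)$ quadratic coordinates. It does not depend on the coefficients $a_j$.

Given $\eta$, define a cutoff on $\R^p$ by
\[
\chi(t)=\prod_{j\ne c}\min\big(1,\max(0,-t_j/\eta^4)\big),
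\]
where $t_j$ is the coordinate that corresponds to $\ell_j$. Note that $\chi(\Phi_c)$ vanishes outside $\Omega_c$.

\begin{lemma}\label{lem:global}
For every $F=\sum_ja_jN_j$, every $c$ and every $\eta\in(0,1/2)$, there is a $C\eta^{-9}$-Lipschitz function $h:\R^p\to[-1,1]$ such that, for all measurable $\psi:\R^d\to[0,1]$,
\[
\int\psi\,\chi(\Phi_c)\,h(\Phi_c)\,F\ \ge\ \int_{\Omega_c}|F|-C\big(\eta+N_c(\psi<1)^{1/2}\big)\|F\|_1 .
\]
\end{lemma}

\begin{proof}
Assume $\|F\|_1=1$. Call a center $s$ \emph{relevant} if $N_s(\Omega_c)\ge\eta^2$. By~\eqref{eq:ui}, every other center satisfies $\int_{\Omega_c}|F_s|\le C\eta$.

Let $s$ be relevant, and let $Q$ be either $\ell_s$ or a coordinate of $T_s$. We claim that
\begin{equation}\label{eq:norm}
\|Q\|_{L^2(N_c)}\le C\eta^{-5}.
\end{equation}
First, $N_s(\Omega_c\cap\{|Q|>2/\eta\})\le\eta^2/2$. For a coordinate of $T_s$, this is Chebyshev's inequality. For $\ell_s$, it holds because $\ell_s\le0$ on $\Omega_c$ and $N_s(\ell_s<-2/\eta)\le e^{-2/\eta}$. Since $N_c\ge N_s$ on $\Omega_c$, we get $N_c(|Q|\le2/\eta)\ge\eta^2/2$. Lemma~\ref{lem:poly} then yields~\eqref{eq:norm}.

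By~\eqref{eq:sob} and Lemma~\ref{lem:local}, there are $C\eta^{-3}$-Lipschitz functions $H_s$ with $|H_s|\le C/\eta$ and $\|F_s-H_s(T_s)N_s\|_1\le C\eta$. In view of~\eqref{eq:norm}, we can write
\[
\sum_{s\text{ relevant}}H_s(T_s)\,e^{\min(\ell_s,0)}=K(\Phi_c)
\]
with a $C\eta^{-8}$-Lipschitz function $K$. On $\Omega_c$ we have $e^{\min(\ell_s,0)}N_c=N_s$. Hence $\int_{\Omega_c}|F-K(\Phi_c)N_c|\le C\eta$.

Take $h=\operatorname{clip}_1(K/\eta)$. Since $hK\ge|K|-\eta$,
\[
0\le|F|-h(\Phi_c)F\le\eta N_c+2\,|F-K(\Phi_c)N_c| ,
\]
and the right side has integral at most $C\eta$ over $\Omega_c$. The integral in the lemma is therefore at least $\int\psi\,\chi(\Phi_c)|F|-C\eta$.

It remains to bound the mass of $A=\Omega_c\cap\{\psi\,\chi(\Phi_c)<1\}$. Lemma~\ref{lem:poly} gives $N_c(A)\le C\eta^2+N_c(\psi<1)$. Moreover, $N_s(A)\le N_c(A)$ for every $s$. Summing~\eqref{eq:ui} over the clusters completes the proof.
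\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first treat positive definite covariances. Suppose that one of the two upper bounds fails for some $k$. Then there are signed combinations $F_n$ of at most $m$ Gaussians, in arbitrary dimensions, with $\|F_n\|_1=1$ and
\begin{equation}\label{eq:contra}
\min\Big(\|F_n\|_{\cE},\ \sup_{Q\in\cQ}|C_{F_n}(Q)|\Big)\longrightarrow0 .
\end{equation}
We pass to subsequences freely and mostly suppress the index $n$. In particular, we assume that $p$ and the number of clusters do not depend on $n$.

\paragraph{Step 1: Convex statistics.} Choose $c$ with $\int_{\Omega_c}|F|\ge1/m$, and whiten $N_c$. Let $Q$ be a coordinate of $\Phi_c$ with quadratic part $x^TAx$. Split $A=A_+-A_-$ into its positive and negative parts, and put
\[
Q^-=x^TA_-x-\tr A_-,\qquad Q^+=Q+Q^- .
\]
Both are convex, and $\|Q^-\|_2=\sqrt2\,\|A_-\|_{\mathrm{Fr}}\le\|Q\|_2=1$. Let $Y:\R^d\to\R^{2p+1}$ list all the $Q^\pm$, together with $(|x|^2-d)/\sqrt{2d}$. Its coordinates have $L^2(N_c)$ norm at most $2$, and $\Phi_c$ is a fixed linear function of $Y$. If all entries of $\xi$ are positive, then $\xi^TY\in\cQ$.

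Apply Lemma~\ref{lem:global} with $\psi=\min(1,\max(0,2-\eta|Y|))$, for which $N_c(\psi<1)\le C\eta^2$. Fix $\eta$ small enough in terms of $m$. We obtain functions $\varphi_n:\R^{2p+1}\to[-1,1]$, with a common compact support and a common Lipschitz constant, such that
\[
\int\varphi_n(Y)\,dF_n\ge\frac1{2m}.
\]

\paragraph{Step 2: A nonzero limit with exponential moments.} Let $\nu_n$ be the image of $F_n$ under $Y$. Along a subsequence, $\nu_n$ converges to a finite signed measure $\nu$ against continuous functions vanishing at infinity. By Arzel\`a--Ascoli, we may also assume that $\varphi_n$ converges uniformly. Step~1 then shows that $\nu\ne0$.

For each cluster $s$, we may assume that $\|Y\|_{L^2(N_s)}$ either stays bounded or tends to infinity. In the first case, \eqref{eq:sob}, Cauchy--Schwarz and Lemma~\ref{lem:poly} show that $\int e^{\alpha|Y|}|F_s|$ stays bounded for some $\alpha>0$. In the second case, Lemma~\ref{lem:poly} gives $N_s(|Y|\le B)\to0$ for every $B$. By~\eqref{eq:ui}, such a cluster contributes nothing to $\nu$. Hence $\int e^{\alpha|y|}\,d|\nu|<\infty$ for some $\alpha>0$.

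\paragraph{Step 3: Positive frequencies.} The Fourier transform of $\nu$ is thus real analytic and not identically zero. It cannot vanish on the whole open positive orthant. So there is a smooth function $w$, compactly supported in that orthant, such that $\hat w(y)=\int w(\xi)e^{i\xi^Ty}\,d\xi$ satisfies $\int\hat w\,d\nu\ne0$. Since $\hat w$ vanishes at infinity,
\begin{equation}\label{eq:limit}
\int\hat w(Y)\,dF_n\longrightarrow\int\hat w\,d\nu\neq0 .
\end{equation}
By Fubini's theorem, the left side has modulus at most $\|w\|_1\sup_{Q\in\cQ}|C_{F_n}(Q)|$.

We can also bound it by ellipsoids. In polar coordinates, $\hat w(y)=\int\phi_\omega(\omega^Ty)\,d\omega$. Here $\omega$ ranges over unit vectors with positive entries, and
\[
\phi_\omega(t)=\int_0^\infty w(r\omega)\,r^{2p}e^{irt}\,dr .
\]
These are Schwartz functions, and $\|\phi_\omega'\|_1$ is bounded uniformly in $\omega$. Therefore
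\[
\Big|\int\phi_\omega(\omega^TY)\,dF_n\Big|=\Big|\int\phi_\omega'(t)\,F_n(\omega^TY\le t)\,dt\Big|\le\|\phi_\omega'\|_1\,\|F_n\|_{\cE}.
\]
The two bounds and~\eqref{eq:contra} force the left side of~\eqref{eq:limit} to tend to zero, a contradiction.

\paragraph{Singular covariances.} Apply the result to the convolutions of $f$ and $f'$ with $\cN(0,\sigma^2I)$. Both $\cE$ and $\cQ$ are invariant under translation, so convolution does not increase either supremum. The TV distance is lower semicontinuous under weak convergence. Letting $\sigma\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

The thresholds $\beta_l$ and the other constants depending on $k$ are built into the algorithm. Hellinger distances between Gaussians have a closed form, so the clusters can be computed. So can the $L^2(N_j)$ norm of any quadratic. We can also evaluate $C_{N_j}(Q)$ for any quadratic $Q$. After whitening and diagonalizing, $Q=\alpha+\sum_l(\frac12\lambda_lx_l^2+b_lx_l)$, and
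\begin{equation}\label{eq:cf}
\E\,e^{iQ}=e^{i\alpha}\prod_l(1-i\lambda_l)^{-1/2}\exp\Big(-\frac{b_l^2}{2(1-i\lambda_l)}\Big).
\end{equation}

\begin{lemma}\label{lem:integrate}
Let $\Phi:\R^d\to\R^p$ have quadratic coordinates, with $p=O(m^4)$. Let $B\ge2$, and let $\varphi:\R^p\to[0,1]$ be $B$-Lipschitz and supported in $[-B,B]^p$. Then $\int\varphi(\Phi)\,dF$ can be computed to within $C\|F\|_1/B$, using $C\,d^{O(1)}B^{O(p)}$ operations and evaluations of $\varphi$.
\end{lemma}

\begin{proof}
Discard every cluster $s$ for which some coordinate of $\Phi$ has $L^2(N_s)$ norm above $B^5$. For such a cluster, Lemma~\ref{lem:poly} gives $N_s(\varphi(\Phi)\ne0)\le CB^{-2}$. By~\eqref{eq:ui}, the resulting error is at most $C\|F\|_1/B$.

Let $F'$ be the sum of the remaining $F_s$. By~\eqref{eq:ui} and Chebyshev's inequality, $\|F'\|_1\le C\|F\|_1$, and $|F'|$ gives mass at most $C\|F\|_1/B$ to the event $\Phi\notin[-B^6,B^6]^p$. We may therefore replace $\varphi$ by its periodic extension, with period $2B^6$ in each coordinate.

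Let $L=\lceil B^9\rceil$. The translates of the product Fej\'er kernel of degree $L-1$ to a regular grid of $L^p$ points form, after normalization, a nonnegative partition of unity. Weight each translate by the value of $\varphi$ at its grid point. The result is a trigonometric polynomial with $B^{O(p)}$ terms, whose uniform distance from the periodic extension is at most $C B\cdot B^6(\log L)/L\le C/B$. We integrate its composition with $\Phi$ against $F'$ exactly, using~\eqref{eq:cf}.
\end{proof}

Let $\eta$ be a small multiple of $\varepsilon$. Let $\varphi_v$ be the product tent functions for the grid $\eta^{10}\mathbb Z^p$, with $v$ restricted to $[-2/\eta,2/\eta]^p$. Their sum is at most one everywhere, and equals one on $[-1/\eta,1/\eta]^p$.

The algorithm tries every choice $\mathbf I=(I_s)_s$ of index sets of size at most $m^2$. There are at most $(d+1)^{m^3}$ choices. For each choice and each $c$, it constructs $\Phi_c$ as above and considers
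\[
Z_c(\mathbf I)=\sum_v\Big|\int(\chi\varphi_v)(\Phi_c)\,dF\Big| .
\]
Every choice satisfies $Z_c(\mathbf I)\le\int_{\Omega_c}|F|$, because $\chi(\Phi_c)$ vanishes outside $\Omega_c$.

For the choice supplied by Lemma~\ref{lem:subspace}, apply Lemma~\ref{lem:global} with $\psi=\sum_v\varphi_v(\Phi_c)$. Here $N_c(\psi<1)\le p\eta^2$. Also, $h$ varies by at most $C\eta$ on the support of each $\varphi_v$. Hence
\[
Z_c(\mathbf I)\ge\sum_vh(v)\int(\chi\varphi_v)(\Phi_c)\,dF\ge\int_{\Omega_c}|F|-C\eta\|F\|_1 .
\]
It follows that $\frac12\sum_c\max_{\mathbf I}Z_c(\mathbf I)$ is within a factor $1\pm C\eta$ of the TV distance.

Each $Z_c(\mathbf I)$ has $\eta^{-O(p)}$ terms. Lemma~\ref{lem:integrate}, with a suitable $B=\eta^{-O(p)}$, evaluates it to within $C\eta\|F\|_1$. The total cost is $C\,d^{O(m^3)}\eta^{-O(p^2)}$, and $p=O(m^4)$. \qed

\subsection{Proof of Corollary~\ref{cor:stat}}

For (a), let $P_n$ and $\widehat P$ be the empirical measures before and after corruption. Mixtures with rational parameters form a countable TV-dense subset of $\cF_{k,d}$. Define $\hat f$ to be the first of them that minimizes $\|\hat f-\widehat P\|_{\cE}$ to within $1/n$. For any $f\in\cF_{k,d}$,
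\[
\|\hat f-f\|_{\cE}\le2\big(\|f-P\|_{\TV}+\|P-P_n\|_{\cE}+\varepsilon\big)+1/n .
\]
The class $\cE$ has VC dimension at most $\binom{d+2}{2}$, so $\E\|P-P_n\|_{\cE}=O(d/\sqrt n)$~\cite{DL}. Theorem~\ref{thm:main} and the triangle inequality give the claim.

For (b), we have $f+f'\ge wN_s$ for every center $s$. By~\eqref{eq:sob},
\[
\dH(f,f')^2\le\int\frac{F^2}{f+f'}\le\frac mw\sum_s\int\frac{F_s^2}{N_s}\le\frac Cw\,\|f-f'\|_{\TV}^2 .
\]
A successful test forces the $n^*$-fold products to have TV distance at least $1/3$, which implies $n^*\dH(f,f')^2\ge1/9$. Hence $\|f-f'\|_{\TV}^{-2}\le Cn^*/w$. By Theorem~\ref{thm:main} and Chebyshev's inequality, counting in a suitable ellipsoid needs only $O_k(\|f-f'\|_{\TV}^{-2})$ samples. \qed

\section{Conclusion and Open Questions}

For a fixed number of components, the TV distance between Gaussian mixtures is comparable to the Kolmogorov distance between the laws of one Mahalanobis distance, uniformly over dimensions and parameters. The same structure lets us approximate the TV distance deterministically from values of quadratic characteristic functions.

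The main open question is the growth of $C_k$. We have shown only that it is finite and at least $k$. Is it polynomial or quasi-polynomial in $k$? Similarly, we do not know whether the running time in Theorem~\ref{thm:alg} can be made polynomial in $k$, even with randomness. Finally, the Hessian argument in Lemma~\ref{lem:local} applies to any smooth function of a few quadratics. This suggests seeking an ellipsoid bound for mixtures of other elliptical families, such as multivariate $t$ distributions. That would require a replacement for Lemma~\ref{lem:clusters}.

\appendix

\section{Missing Proof from Section~\ref{sec:one}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
We use a periodic version of the annihilating operators in~\cite{LM}. Write $\partial=d/d\theta$. For an integer $D\ge0$, let
\[
\Lambda_{u,D}=\prod_{l=-D}^{D}(\partial-u'-il)=e^{u}\circ\prod_{l=-D}^D(\partial-il)\circ e^{-u}.
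\]
This operator annihilates $Pe^{u}$ whenever $P$ is a trigonometric polynomial of degree at most $D$. For any exponent $\tilde u$ of degree at most two, it sends $Pe^{\tilde u}$ to $\widetilde Pe^{\tilde u}$ with $\deg\widetilde P\le\deg P+2(2D+1)$.

Put $D_1=0$ and $D_{j+1}=5D_j+2$. By induction, the operator
\begin{equation}\label{eq:annih}
\Lambda_{u_r,D_r}\cdots\Lambda_{u_1,D_1}
\end{equation}
annihilates every combination of $e^{u_1},\dots,e^{u_r}$. Let $n=\sum_{j\le m}(2D_j+1)$, which is at least $6$.

\paragraph{Part (a).} Pad the list of exponents in $S$ with zeros until it has length $m$. Then~\eqref{eq:annih} is a monic operator of order $n$ that annihilates $g_S$. Each derivative of $u_j'$ of order at most $n$ is bounded by $CR$. The coefficient of $\partial^{n-i}$ is therefore bounded by $C(1+R)^i$.

It follows that the vector $v=\big((1+R)^{-i}g_S^{(i)}\big)_{i<n}$ satisfies $|v'|\le C(1+R)|v|$. Also $|v(0)|\le J(g_S)$. Gr\"onwall's inequality on $[0,2\pi]$ gives (a).

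\paragraph{Part (b).} Suppose the claim fails for some $\beta$. Then there is a sequence of examples, with fixed index sets, in which
\[
J(g_S)=1,\qquad\int_0^{2\pi}|g|\to0,\qquad\|u_j\|\to0\ \ (j\in S),\qquad\|u_j\|\ge\beta\ \ (j\notin S).
\]
By (a), and by differentiating the equation for $g_S$, every derivative of $g_S$ is bounded along the sequence. A subsequence of $g_S$ therefore converges, with all derivatives, to a periodic function $P$ with $J(P)=1$. In the limit, the equation has constant coefficients, so only finitely many Fourier coefficients of $P$ are nonzero. Thus $P$ is a nonzero trigonometric polynomial.

Now form the operator~\eqref{eq:annih} for the exponents outside $S$, and divide each factor $\partial-u_j'-il$ by $\|u_j\|$. Call the result $\Lambda$; it is the identity if there are no such exponents. Along a further subsequence, each factor converges to
\[
\epsilon_j(\partial-il)-v_j ,
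\]
where $0\le\epsilon_j\le1/\beta$ and $v_j=\lim u_j'/\|u_j\|$. The trigonometric polynomial $v_j$ is real and nonzero, and has mean zero. It therefore contains a positive frequency. Hence each limiting factor strictly raises the highest frequency of any nonzero trigonometric polynomial. The limit $\Lambda_\infty$ of $\Lambda$ thus satisfies $\Lambda_\infty P\ne0$.

On the other hand, $\Lambda$ annihilates $g-g_S$, so $\Lambda g=\Lambda g_S\to\Lambda_\infty P$. Since $g\to0$ in $L^1$ and the coefficients of $\Lambda$ converge with all derivatives, we also have $\Lambda g\to0$ as distributions. This contradiction proves (b).
\end{proof}

\end{document}
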